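# A Simpler Analysis of Gradient Estimation for Semi-Supervised Learning with Multiple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Viswanathan, Sachdeva, Tomkins and Ravi on fitting a Gaussian Markov random field whose precision matrix is a nonnegative combination of graph Laplacians, made positive definite by a diagonal shift. The theorem says that their algorithm estimates the likelihood gradient without bias using $O(r)$ Laplacian solves. It also says that on $n$ vertices, $r=\Theta(\epsilon^{-2}\log n)$ samples give the log-determinant part of every partial derivative to relative error $\epsilon$, with high probability. As in the original, these two guarantees treat the solves as exact, and we bound the effect of solver error separately. Our proof completes one square and applies a scalar tail bound to each edge. It uses no derivative of a determinant or an inverse, no Woodbury identity, and no theorem on trace estimation. Beyond textbook facts, it imports only the Laplacian solver that the algorithm calls.

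## 1 Introduction

Many learning problems come with a few labeled examples and several different notions of similarity between examples. In the Gaussian Markov random field (MRF) approach of Zhu, Ghahramani and Lafferty [1], a similarity graph defines a distribution on labelings. Predictions are then obtained by propagating the known labels, called seeds, through the graph. When several graphs are available, one must also decide how much weight each should receive.

Viswanathan, Sachdeva, Tomkins and Ravi [2] choose these weights by maximum likelihood. The likelihood contains a determinant that is expensive to evaluate, but their main theorem (Theorem 4.5 of [2]) shows that its gradient can be estimated in nearly-linear time. Their analysis inverts the covariance of the seeds and differentiates the log-determinant to obtain a trace. It then rewrites this as the trace of a positive semi-definite (PSD) matrix, and invokes a concentration theorem for Hutchinson's estimator [3, 4, 5].

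The trace can be avoided altogether. Their algorithm simulates seed values, propagates them, and measures the energy of the result on each graph. From this it subtracts the energy obtained from the real seeds. We show directly that the expected difference is the gradient.

### 1.1 Our Contributions

We reprove the theorem, for the same algorithm and with the same asymptotic bounds, as Theorem 4.4 below. For a positive-definite model with $n$ vertices and $m$ edges in total, the expected running time is $\widetilde O(mr\sqrt{\log n}\log(1/\eta))$. Here $\eta$ is the solver tolerance, and $\widetilde O$ hides the factors polynomial in $\log\log n$ that [2] also suppresses. Unbiasedness and accuracy, which are stated for exact solves, follow from two observations.

1. The weights enter the exponent of the joint density linearly, so the gradient is a prior mean energy minus a posterior mean energy. The fluctuation around the propagated labels contributes equally to both, and cancels.
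2. An energy is a nonnegative combination of squared differences across edges. It is therefore enough to control one scalar random variable per edge.

Table 1 lists what this removes. The main text of [2] states its lemmas without proof, so the middle column describes their standard derivations.

**Table 1: Ingredients of the two proofs**

| Step | Route of [2] | This paper |
|---|---|---|
| Law of the seeds | Gaussian marginal and Woodbury identity (their Lemma 3.1) | Complete a square |
| Gradient | Derivatives of a log-determinant and an inverse (their Lemma 4.1) | Derivative of a scalar exponential |
| Unbiasedness | Factor the covariance and rotate a trace into PSD form (their Lemma 4.3) | Simulated seeds have the model's second moments |
| Accuracy | Imported tail bound for matrix traces (their Theorem 4.2) | Scalar tail bound, proved here |
| Running time | Laplacian solver | Laplacian solver |

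As a by-product, the number of samples does not depend on the number of graphs. The constant in our tail bound is $12$, against $6$ in [5], which does not affect the theorem. Section 5 bounds the error caused by inexact solves, which [2] absorbs into machine accuracy. That section is not needed for the main proof.

### 1.2 Related Works

We know of no other published proof of this theorem. The shortest alternative we can assemble from the literature uses the pathwise estimator for Gaussian processes of Lin *et al.* [6], which builds on Antorán *et al.* [7] and also propagates simulated observations. That route starts from the trace formula for the gradient. It still needs the derivative of an inverse and a Woodbury-type identity to pass from covariances to Laplacians, and then a tail bound.

The ideas in our proof are classical. The closest earlier work is on variance components, where the likelihood equations equate quadratic forms in predicted effects to their expectations [8]. Monte Carlo methods in that area estimate the required quantities from simulated data [9, 10, 11]. Lemma 4.1 is the version of this principle for precision matrices. We derive it through Fisher's identity [12], in the form familiar from Boltzmann machines [13]. Sampling a Gaussian MRF by perturbing its local factors is due to Papandreou and Yuille [14].

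Lemma 4.2 is a form of Achlioptas's lemma on random sign projections [15], which also underlies [4, 5]. We prove it from Khintchine's moment bound. Applying such a lemma edge by edge follows Spielman and Srivastava [16]. Our contribution is to show that these ideas prove the theorem of [2] without its intermediate matrix formulas. We do not claim a new estimator.

## 2 Semi-Supervised Learning

**Preliminaries: Graphs and Energies.** Let $V$ be a set of $n\ge2$ vertices. We allow one additional *ground* vertex, at which every vector is taken to be zero. For an edge $e=\{v,v'\}$, oriented arbitrarily, define $\chi_e\in\mathbb R^V$ by $\chi_e^\top x=x_v-x_{v'}$. A graph with edge weights $w(e)\ge0$ has Laplacian $\sum_e w(e)\chi_e\chi_e^\top$, which is symmetric and diagonally dominant (SDD). Adding $\tau I$ to a Laplacian amounts to joining every vertex to the ground with weight $\tau$. For a PSD matrix $N$, we write $\|x\|_N=\sqrt{x^\top Nx}$.

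**Gaussian Random Field Model.** Let $S\subseteq V$ be the seeds, and let $\Pi:\mathbb R^V\to\mathbb R^S$ be the restriction map. Given a positive-definite Laplacian $L$, let $(X,Y)\in\mathbb R^V\times\mathbb R^S$ have density proportional to $e^{-Q/2}$, where

$$Q(x,y)=x^\top Lx+\|y-\Pi x\|^2. \tag{1}$$

Thus $X\sim\mathcal N(0,L^{-1})$, and $Y$ is $\Pi X$ plus independent standard Gaussian noise.

In [2], the labels have precision $\mu_0L$ and the noise has variance $1/\mu_0$, for a fixed $\mu_0>0$. Multiplying the labels and observations by $\sqrt{\mu_0}$ gives the model above. The observed seed vector $\widehat y$ therefore corresponds to $Y=y^*$, where $y^*=\sqrt{\mu_0}\,\widehat y$.

## 3 Multiple Components and the Likelihood

We are given nonempty graphs $G_1,\dots,G_k$, where $G_i$ has $m_i$ edges, weights $w_i$ and Laplacian $L_i$. For weights $\alpha_i\ge0$, set

$$L=L_0+\sum_{i=1}^k\alpha_iL_i,\qquad \mathcal E_i(x)=x^\top L_ix=\sum_e w_i(e)(\chi_e^\top x)^2 .$$

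We call $\mathcal E_i$ the *energy* on $G_i$. The matrix $L_0$ is a fixed Laplacian with $m_0$ edges, and we assume throughout that $L$ is positive definite. The diagonal shift used in [2] is the case $L_0=\tau I$.

Let $m=\sum_{i=0}^k m_i$, and set $\alpha_0=1$. Let $C$ be the $n\times m$ matrix with a column $\sqrt{\alpha_iw_i(e)}\,\chi_e$ for each edge $e$ of each component $i\ge0$. Then $L=CC^\top$, and in particular $m\ge n$. When $L_0=\tau I$ and every vertex meets an edge of some $G_i$, we have $m=O(\sum_{i\ge1}m_i)$, which is the size parameter of [2].

Define

$$A=L+\Pi^\top\Pi,\qquad H=A^{-1}\Pi^\top,\qquad K=I-\Pi A^{-1}\Pi^\top .$$

The map $H$ is label propagation, and $K$ is the matrix written $\mathbf\Sigma^{-1}_{\widehat{\mathbf y}_{\mathbf S}}$ in [2]. The objective of [2] is

$$\mathcal L(\alpha)=\log\det K-\mu_0\,\widehat y^\top K\widehat y. \tag{2}$$

The following lemma is all we need to know about these matrices for the main theorem.

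**Lemma 3.1.** *The matrix $K$ is positive definite and $Y\sim\mathcal N(0,K^{-1})$. The residual $U=X-HY$ has mean zero and is independent of $Y$.*

*Proof.* Completing the square in $x$ gives

$$Q(x,y)=x^\top Ax-2x^\top\Pi^\top y+y^\top y=\|x-Hy\|_A^2+y^\top Ky .$$

Since $Q$ is positive definite, taking $x=Hy$ shows that $K$ is too. In the coordinates $(x-Hy,\,y)$, the density is a product of two centered Gaussian densities. ∎

If $p$ denotes the density of $Y$, it follows that $\mathcal L=2\log p(y^*)+|S|\log 2\pi$.

## 4 Efficient Estimation of the Gradient

The gradient compares the energy that the model expects after propagation with the energy that the data produce.

**Lemma 4.1.** *For every $i\ge1$,*

$$\frac{\partial\mathcal L}{\partial\alpha_i}=\mathbf E\,\mathcal E_i(HY)-\mu_0\,\mathcal E_i(H\widehat y).$$

*Proof.* By the definition of $p$,

$$\mathcal L=2\log\int e^{-Q(x,y^*)/2}\,dx-2\log\iint e^{-Q(x,y)/2}\,dx\,dy+|S|\log2\pi .$$

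We may differentiate under the integrals, because for nearby weights the quadratic form is at least $Q/2$. Since $\partial Q/\partial\alpha_i=\mathcal E_i(x)$, we obtain

$$\frac{\partial\mathcal L}{\partial\alpha_i}=\mathbf E\,\mathcal E_i(X)-\mathbf E[\mathcal E_i(X)\mid Y=y^*].$$

Now substitute $X=HY+U$. The cross terms have mean zero by Lemma 3.1, so the right side equals

$$\big(\mathbf E\,\mathcal E_i(HY)+\mathbf E\,\mathcal E_i(U)\big)-\big(\mathcal E_i(Hy^*)+\mathbf E\,\mathcal E_i(U)\big).$$

The terms in $U$ cancel, and $\mathcal E_i(Hy^*)=\mu_0\mathcal E_i(H\widehat y)$. ∎

Write $T_i=\mathbf E\,\mathcal E_i(HY)$. Taking $\widehat y=0$ in the lemma shows that $T_i=\partial\log\det K/\partial\alpha_i$. This is the quantity called the trace term in [2].

### 4.1 Approximating the Gradients

Lemma 4.1 suggests estimating $T_i$ by simulating $Y$. Algorithm 1 of [2] does this with random signs in place of Gaussians.

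---

**Algorithm 1** (Viswanathan *et al.* [2]) Gradient estimation

**input** Seeds $S$, observations $\widehat y$, noise parameter $\mu_0$, graphs, weights $\alpha$, sample count $r$

1. Build the sparse matrices $L$, $A$ and $C$.
2. $u\leftarrow H\widehat y$, by one solve in $A$.
3. **for** $j=1,\dots,r$, independently:
   - Draw $b_j=(g_j,h_j)$ uniformly from $\{\pm1\}^S\times\{\pm1\}^m$.
   - $y_j\leftarrow g_j+\Pi L^{-1}Ch_j$, by one solve in $L$.
   - $z_j\leftarrow Hy_j$, by one solve in $A$.
4. **return** $\gamma_i=\frac1r\sum_{j=1}^r\mathcal E_i(z_j)-\mu_0\mathcal E_i(u)$ for $i=1,\dots,k$.

---

In the notation of [2], $C=BW^{1/2}$ and $y_j=Mb_j$. We have made the columns for the diagonal shift explicit, and omitted a line that computes a scalar not used in the output.

**Approximating the energy of one edge.** The difference of $z_j$ across an edge is a fixed linear function of $b_j$, so a scalar bound suffices.

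**Lemma 4.2.** *Let $a\in\mathbb R^d$ and $0<\epsilon\le1$. If $b_1,\dots,b_r$ are independent and uniform in $\{\pm1\}^d$, then*

$$\Pr\Big[\Big|\frac1r\sum_{j=1}^r(a^\top b_j)^2-\|a\|^2\Big|>\epsilon\|a\|^2\Big]\le2e^{-r\epsilon^2/12}.$$

*Proof.* The case $a=0$ is trivial, so assume $\|a\|=1$ and put $\xi=a^\top b_1$. A term in the expansion of $\xi^{2q}$ has mean zero unless its $2q$ factors can be paired off with equal indices, in which case it is nonnegative. There are $(2q-1)!!$ pairings, and the terms compatible with any one of them sum to $\|a\|^{2q}=1$. Hence $\mathbf E\,\xi^{2q}\le(2q-1)!!$.

For $q\ge2$, we have $(2q-1)!!/q!=\prod_{l=1}^q(2-1/l)\le\frac32\,2^{q-2}$. So for $|t|\le\frac14$,

$$\mathbf E\,e^{t\xi^2}\le1+t+\tfrac32t^2\sum_{q\ge2}(2|t|)^{q-2}\le1+t+3t^2\le e^{t+3t^2}.$$

Apply Markov's inequality to $\exp\big(t\sum_j((a^\top b_j)^2-1)\big)$ with $t=\pm\epsilon/6$. Each tail has probability at most $e^{r(3t^2-|t|\epsilon)}=e^{-r\epsilon^2/12}$. ∎

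**Solving the linear systems.** Algorithm 1 calls the following subroutine, from the line of work begun by Spielman and Teng [17].

**Theorem 4.3** (Cohen *et al.* [18]). *Let $N$ be an $n\times n$ SDD matrix with $O(m)$ nonzero entries, and let $0<\eta\le\frac12$. From $N$ and the vector $Nx$, a randomized algorithm computes in expected time $\widetilde O(m\sqrt{\log n}\log(1/\eta))$ a vector $\widetilde x$ that, with high probability, satisfies $\|\widetilde x-x\|_N\le\eta\|x\|_N$.*

We can now prove the main theorem. In [2], $\eta$ is the machine accuracy, and solves at that accuracy are regarded as exact. Parts (a) and (b) use the same convention.

**Theorem 4.4** (Theorem 4.5 of [2]). *Let $\alpha_i\ge0$, let $L$ be positive definite, and let $0<\epsilon\le1$. Algorithm 1 has the following properties.*

*(a) With exact solves, $\mathbf E\,\gamma_i=\partial\mathcal L/\partial\alpha_i$ for every $i$ and every $r\ge1$.*

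*(b) With exact solves, and with probability at least $1-2n^2e^{-r\epsilon^2/12}$,*

$$\Big|\gamma_i-\frac{\partial\mathcal L}{\partial\alpha_i}\Big|\le\epsilon\,T_i\qquad\text{for all } i=1,\dots,k.$$

*(c) It uses $2r+1$ SDD solves and $O(mr)$ further operations. At solver tolerance $\eta$, its expected running time is $\widetilde O(mr\sqrt{\log n}\log(1/\eta))$.*

*In particular, for any constant $c>0$, the choice $r=\lceil12\epsilon^{-2}\ln(2n^{c+2})\rceil$ makes the probability in (b) at least $1-n^{-c}$. The expected running time is then $\widetilde O(m\epsilon^{-2}\log^{3/2}n\log(1/\eta))$.*

*Proof.* (a) Suppose first that $b_j$ were standard Gaussian. Then $L^{-1}Ch_j$ would have covariance $L^{-1}CC^\top L^{-1}=L^{-1}$, so $y_j$ would have the law of $Y$. But $\mathcal E_i(z_j)$ is a quadratic form in $b_j$, and its mean depends only on $\mathbf E\,b_jb_j^\top=I$. Hence $\mathbf E\,\mathcal E_i(z_j)=T_i$ for random signs as well, and Lemma 4.1 gives the claim.

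(b) For each edge $e$ there is a fixed vector $a_e$ with $\chi_e^\top z_j=a_e^\top b_j$, and $\mathbf E(\chi_e^\top z_j)^2=\|a_e\|^2$. There are at most $n(n+1)/2\le n^2$ distinct edges, counting those to the ground. By Lemma 4.2 and a union bound, with the stated probability they all satisfy

$$\Big|\frac1r\sum_j(\chi_e^\top z_j)^2-\|a_e\|^2\Big|\le\epsilon\|a_e\|^2 .$$

Multiply by $w_i(e)\ge0$ and sum over $e$. Since $\sum_ew_i(e)\|a_e\|^2=T_i$ by (a), we get $|\frac1r\sum_j\mathcal E_i(z_j)-T_i|\le\epsilon T_i$. By Lemma 4.1, the left side is $|\gamma_i-\partial\mathcal L/\partial\alpha_i|$.

(c) The matrices $L$, $A$ and $C$ have $O(m)$ nonzero entries and can be built in $O(m)$ time. Both $L$ and $A$ are SDD. Drawing $b_j$, multiplying by $C$, and evaluating all $k$ energies of a vector each take $O(m)$ operations. Theorem 4.3 bounds the cost of the $2r+1$ solves. ∎

Part (b) is the precise meaning of "accurate" in [2], where the concentration theorem is applied to the trace term. The error is measured against $T_i$ because the gradient itself vanishes at an interior maximum.

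## 5 Implementation Details

**Inexact solves.** The guarantee of Theorem 4.3 alone cannot give exact unbiasedness, since a solver could meet it by returning $(1-\eta)x$. The discrepancy is, however, at most proportional to $\eta$. Let $\lambda$ be the least eigenvalue of $L$, and put $R=\sqrt{|S|}+\sqrt{m/\lambda}$. Let $\kappa_i$ satisfy $L_i\preceq\kappa_iA$. One can always take $\kappa_i=\|L_i\|/\lambda$, or $\kappa_i=1/\alpha_i$ when $\alpha_i>0$.

**Proposition 5.1.** *Suppose every solve meets a tolerance $\eta\le1$, and all other arithmetic is exact. Let $\widetilde\gamma_i$ be the resulting output, and let $\gamma_i$ be the output with exact solves and the same signs. Then*

$$|\widetilde\gamma_i-\gamma_i|\le\eta\,\kappa_i\big(15R^2+3\mu_0\|\widehat y\|^2\big).$$

*Proof.* Tildes denote computed vectors. We use two bounds. First, $C^\top L^{-1}C$ is an orthogonal projection, so $\|L^{-1}Ch_j\|_L\le\sqrt m$. Second, $\|Hy\|_A^2=\|y\|^2-y^\top Ky\le\|y\|^2$ for every $y$.

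Since $\|\Pi x\|\le\|x\|_L/\sqrt\lambda$, the first bound gives $\|y_j\|\le R$ and $\|\widetilde y_j-y_j\|\le\eta R$. The second then gives $\|z_j\|_A\le R$ and

$$\|\widetilde z_j-z_j\|_A\le\eta\|H\widetilde y_j\|_A+\|H(\widetilde y_j-y_j)\|_A\le3\eta R .$$

By Cauchy–Schwarz,

$$|\mathcal E_i(\widetilde z_j)-\mathcal E_i(z_j)|\le\kappa_i\|\widetilde z_j-z_j\|_A\,\|\widetilde z_j+z_j\|_A\le15\eta\kappa_iR^2 .$$

Likewise, $\|u\|_A\le\|\widehat y\|$ and $\|\widetilde u-u\|_A\le\eta\|\widehat y\|$, so $|\mathcal E_i(\widetilde u)-\mathcal E_i(u)|\le3\eta\kappa_i\|\widehat y\|^2$. Averaging over $j$ and adding the two errors completes the proof. ∎

The running time depends on $\eta$ only through $\log(1/\eta)$, so making this error small costs only a logarithmic factor.

**Placement of the shift.** If a multiple of the identity is added to each $L_i$, the same proof applies, since components may contain ground edges. The cost need not grow by $kn$. We used only $CC^\top=L$, so the ground edges at each vertex can share one column of $C$. Also, $\|z_j\|^2$ and $\|u\|^2$ can each be computed once for all components.

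**Faster solvers.** Part (c) counts solver calls, so any other SDD solver can be substituted. For example, the solver of Jambulapati and Sidford [19] removes the factor $\sqrt{\log n}$, under that paper's assumptions on the edge weights and with a mean-square error guarantee.
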